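\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title{Minimal time synchronization of constant coefficient parabolic systems without row or rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimal time control of exact synchronization for the system $y_t-K\Delta y+Ay=\chi_\omega Bu$ with constant matrices and Dirichlet conditions. Wang and Yan treated $K=I$ and an $L^2$ bound on the controls, under a row condition and a rank condition. We assume only that the eigenvalues of $K$ have positive real parts and that $\omega$ has positive measure. The controls are bounded in $L^p(0,\infty;L^q)$, where $1<p\le\infty$ and $2\le q\le\infty$. We determine the initial states that can be synchronized, give a finite-dimensional formula for the threshold that the bound must exceed, and characterize the optimal time and the unique optimal control. We also find the order at which the optimal time blows up as the bound decreases to the threshold. It is either a logarithm or an explicit power.
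\end{abstract}

\section{Introduction}

\subsection{Synchronization and control}

A coupled system is exactly synchronized when a control makes its components agree, and they continue to agree after the control is switched off. For partial differential equations this notion is due to Li and Rao \cite{LR}, who studied wave equations. Wang and Yan \cite{WY} asked how quickly heat equations with a common diffusion coefficient can be synchronized by controls of $L^2$ norm at most $M$. They assumed one of two hypotheses, $(H_1)$ or $(H_2)$, each made of a row condition and a rank condition. They proved that, for nontrivial data, an optimal control exists exactly when $M$ exceeds a threshold. They also described the optimal time and control by a dual functional. Their threshold is the long time limit of a minimal norm, and it is not computed.

For unequal diffusions, null controllability is equivalent to the Kalman condition at every Dirichlet eigenvalue. This was proved in \cite{ABDG2} for diagonal diffusion matrices, and by Lissy and Zuazua \cite{LZ} without diagonalizability. Chen and Le Balc'h \cite{CL} extended it to measurable space-time sets. An earlier two-component case, with a bang-bang theorem, is in \cite{FWYZ}, and time-dependent matrices are considered in \cite{ALL}. These results steer the whole state to zero, for all initial data. For equal diffusions, the null controllable data are described in \cite{ABDG1}, and the control of some components at one instant is studied in \cite{ACD}.

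\subsection{Formulation of the problem}

Let $\Omega\subset\R^d$ be a bounded connected open set of class $C^2$, and let $\omega\subset\Omega$ be measurable. Given $K,A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, consider
\begin{equation}\label{sys}
\begin{cases}
y_t-K\Delta y+Ay=\chi_\omega Bu&\text{in }\Omega\times(0,\infty),\\
y=0&\text{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0\in L^2(\Omega)^n.
\end{cases}
\end{equation}
Fix $1<p\le\infty$ and $2\le q\le\infty$, with conjugate exponents $p',q'$. The control space $U$ consists of the measurable functions $u:\omega\times(0,\infty)\to\R^m$ with
\[
\|u\|_U\triangleq\big\|\,\|u(\cdot,t)\|_{L^q(\omega)}\big\|_{L^p(0,\infty)}<\infty,
\]
where $\R^m$ has the Euclidean norm. Fix $D\in\R^{l\times n}$. We say that $u\in U$ \emph{synchronizes $y_0$ at $T$} if $u=0$ and $Dy=0$ on $[T,\infty)$. For $M>0$, the problem $(TP)_M^{y_0}$ is
\[
T(M,y_0)\triangleq\inf\{T\ge0:\ \text{some $u$ with $\|u\|_U\le M$ synchronizes $y_0$ at $T$}\}.
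\]

\begin{description}
\item[$(a_1)$] A control with $\|u\|_U\le M$ is \emph{admissible} if it synchronizes $y_0$ at some finite time, and \emph{optimal} if it does so at $T(M,y_0)$.
\item[$(a_2)$] The setting of \cite{WY} is $K=I$, $p=q=2$, $\omega$ open and $\ker D=\R(1,\dots,1)^\top$. Other choices of $D$ give synchronization by groups, and $D=I$ gives null control.
\end{description}

\subsection{Aim, motivation and hypotheses}

\noindent{\bf Aim.} We want to decide for every pair $(M,y_0)$ whether an optimal control exists, to characterize it, and to describe the optimal time at both ends of the range of $M$.

\medskip
\noindent{\bf Motivation.} In \cite{WY}, synchronization reduces to null controllability of either $Dy$ or $y$. For $K\ne I$ this alternative is false; see Remark \ref{rem}(b). Even for $K=I$, that paper leaves undetermined how large the bound must be, and how long synchronization takes when the bound is barely sufficient.

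The closest results we know on these two questions are the following. Priola and Zabczyk \cite{PZ} gave a spectral criterion for the long time $L^2$ cost of null control to vanish for all data. Ovseevich \cite{Ov} and Goncharova and Ovseevich \cite{GO} found the long time shapes of reachable sets of ordinary differential equations. We borrow from them the splitting into unstable, neutral and stable parts, and the scaling of Jordan chains. Our rates concern the next term, the excess of the cost over its limit. This excess depends on how the control of the unstable modes acts on the other modes.

\medskip
\noindent{\bf Hypotheses.} Throughout the paper we assume
\begin{itemize}
\item[$(H)$] every eigenvalue of $K$ has positive real part, and $|\omega|>0$.
\end{itemize}
Nothing is assumed about $A$, $B$ or $D$.

\subsection{Plan of the paper}

Section 2 states the results. Section 3 transforms the problem and proves an observability estimate. Section 4 studies the minimal norm problem and its asymptotics, and Section 5 deduces the main theorems.

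We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $(f,g)=\int_\omega f\cdot g\,dx$. The positive constants $C,c$ may depend on the system and on $y_0$, but not on $T$ or $M$. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$.

\section{Main results}

\noindent{\bf Three subspaces.} Let $(\lambda_k,e_k)$ be the Dirichlet eigenpairs of $-\Delta$, with $(e_k)$ orthonormal. Put $L_k=\lambda_kK+A$ and
\[
V_k\triangleq\bigcap_{i=0}^{n-1}\ker(DL_k^i),\qquad
R_k\triangleq\sum_{i=0}^{n-1}\Ran(L_k^iB),\qquad
H_k\triangleq(V_k+R_k)\cap V_k^\perp .
\]
Let $\cV$, $\cZ$ and $H$ be the closed subspaces of $L^2(\Omega)^n$ whose elements have their $k$th Fourier coefficient in $V_k$, $V_k+R_k$ and $H_k$ respectively, for every $k$. Let $\Pi_k$ and $\Pi$ be the orthogonal projections onto $H_k$ and $H$. Let $G$ be the operator in $H$ acting on the $k$th coefficient as $G_k=\Pi_kL_k|_{H_k}$. Set $\cB u=\Pi(\chi_\omega Bu)$, so that $\cB^*\xi=B^\top\xi|_\omega$.

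\medskip
\noindent{\bf An auxiliary functional.} For $0<T\le\infty$, let $\|\cdot\|_{*,T}$ be the norm of $L^{p'}(0,T;L^{q'}(\omega)^m)$. If $w$ lies in this space and is nonzero a.e., put
\[
F_T(w)\triangleq\|w\|_{*,T}^{1-p'}\,\|w(t)\|_{L^{q'}}^{p'-q'}\,|w|^{q'-2}w\quad\text{for }t<T,
\]
and $F_T(w)=0$ for $t\ge T$. For finite $T$, let $\Psi_T$ be the space of functions $\psi:(-\infty,T)\to H$ such that $\psi(s)=e^{-(t-s)G^*}\psi(t)$ for $s\le t<T$ and $\|\cB^*\psi\|_{*,T}<\infty$. Define
\[
J_T(\psi)\triangleq\tfrac12\|\cB^*\psi\|_{*,T}^2+\langle y_0,\psi(0)\rangle,\qquad\psi\in\Psi_T .
\]

\noindent{\bf The threshold.} For $a\in\R$, let $P_a$ act on each $H_k$ as the spectral projection of $G_k$ for the eigenvalues with real part $a$. By (\ref{decay}) below, $\sum_{a\le b}P_a$ has finite rank for every $b$. Put
\[
P_-=\sum_{a<0}P_a,\qquad P_+=I-P_--P_0,\qquad X_-=\Ran P_-^*,\qquad X_0=\Ran P_0^* .
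\]
Thus $P_-$ selects the growing modes and $P_0$ the neutral ones. If $\xi\in H$ has finitely many nonzero coefficients, write $w_\xi(t)=\cB^*e^{tG^*}\xi$. Define
\begin{equation}\label{thr}
M(y_0)\triangleq\max\{-\langle y_0,\xi\rangle:\ \xi\in X_-,\ \|w_\xi\|_{*,\infty}\le1\}.
\end{equation}

\begin{Theorem}\label{main1}
Assume $(H)$. Let $y_0\in L^2(\Omega)^n$ and $M>0$.
\begin{itemize}
\item[(i)] If $y_0\in\cV$, the optimal time is $0$ and the only optimal control is $0$. If $y_0\notin\cZ$, there is no admissible control.
\item[(ii)] Let $y_0\in\cZ\setminus\cV$. If $M\le M(y_0)$, there is no admissible control. If $M>M(y_0)$, there is a unique optimal control. The function $T(\cdot,y_0)$ is a decreasing homeomorphism of $(M(y_0),\infty)$ onto $(0,\infty)$.
\item[(iii)] Let $y_0\in\cZ\setminus\cV$ and $0<T^*<\infty$. Then $J_{T^*}$ has a minimizer. For any minimizer $\psi$, the function $w=\cB^*\psi$ is nonzero a.e. Moreover, $T^*$ and $u^*$ are the optimal time and control of $(TP)_M^{y_0}$ if and only if
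\[
M=\|w\|_{*,T^*}\qquad\text{and}\qquad u^*=MF_{T^*}(w).
\]
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor}
Assume $(H)$ and let $T>0$. The states that can be synchronized at $T$ are exactly those of $\cZ$. All states can be synchronized if and only if $V_k+R_k=\R^n$ for every $k$.
\end{Corollary}

\noindent{\bf Two indices.} Let $y_0\in\cZ\setminus\cV$, and write $z_0=\Pi y_0$ and $M_0=M(y_0)$. If $M_0=0$, put $v=0$ and $\gamma=\infty$. If $M_0>0$, take a maximizer $\bar\xi$ in (\ref{thr}) and put
\[
\bar w=w_{\bar\xi},\qquad v=M_0F_\infty(\bar w),\qquad
\beta=\min\{-a:P_a^*\bar\xi\ne0\},\qquad\gamma=(p'-1)\beta .
\]
The control $v$ cancels the growing modes on an infinite horizon. Suppose that
\begin{equation}\label{reg}
p<\infty\quad\text{or}\quad M_0=0 .
\end{equation}
Then $\gamma>0$, and $\|v(t)\|_{L^q}=O(e^{-bt})$ for every $b<\gamma$. What $v$ leaves in the other modes is measured by
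\[
\zeta_a\triangleq P_az_0+\int_0^\infty e^{tG}P_a\cB v(t)\,dt,\qquad a<\gamma .
\]
Our first index is
\[
\alpha\triangleq\min\big(\{\gamma\}\cup\{a\in[0,\gamma):\zeta_a\ne0\}\big).
\]
It is finite, because $z_0\neq0$. Let $\cS$ and $\cN$ be the semisimple and nilpotent parts of $G$ on $\Ran P_0$, extended by zero on $\ker P_0$. If $\alpha=0$, our second index $j\in\{0,\dots,n-1\}$ is the largest integer with $\zeta_0\in\Ran\cN^j$. Finally, put $\delta(M)=(M^p-M_0^p)^{1/p}$, read as $\delta(M)=M$ when $M_0=0$.

\begin{Theorem}\label{main2}
Assume $(H)$ and let $y_0\in\cZ\setminus\cV$. The following hold as $M\downarrow M_0$.
\begin{itemize}
\item[(i)] If (\ref{reg}) holds and $\alpha>0$, then $T(M,y_0)\sim\alpha^{-1}\log(1/\delta(M))$.
\item[(ii)] If (\ref{reg}) holds and $\alpha=0$, then $T(M,y_0)\asymp\delta(M)^{-1/(j+1/p')}$. If moreover $p=q=2$, then $T(M,y_0)(M^2-M_0^2)^{1/(2j+1)}$ has a limit in $(0,\infty)$.
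\item[(iii)] If $p=\infty$ and $M_0>0$, then $T(M,y_0)\asymp\log(1/(M-M_0))$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{main3}
Assume $(H)$, let $y_0\in\cZ\setminus\cV$ and put $V=\sum_kV_k\subset\ker D$. The following hold as $M\to\infty$.
\begin{itemize}
\item[(i)] $T(M,y_0)\le C/\log M$.
\item[(ii)] If $y_0(x)\notin V$ on a subset of $\Omega\setminus\overline\omega$ of positive measure, then $T(M,y_0)\asymp1/\log M$.
\item[(iii)] Let $K=I$, and let $\omega$ be a Lipschitz domain with $\overline\omega\subset\Omega$. If the condition in (ii) fails, then $T(M,y_0)\le M^{-c}$.
\end{itemize}
\end{Theorem}

\begin{Remark}\label{rem}\rm
(a) Under $(H_1)$ of \cite{WY} we have $V_k=\ker D$, and under $(H_2)$ we have $V_k=\{0\}$. In both cases $\cZ=L^2(\Omega)^n$. For $p=q=2$ the optimal control is $u^*=w$. So Theorem \ref{main1} contains both main theorems of \cite{WY}, and it evaluates their threshold. Explicitly, for a basis $(\xi_i)$ of $X_-$,
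\[
M(y_0)^2=b^\top\Gamma^{-1}b,\qquad b_i=\langle y_0,\xi_i\rangle,\qquad\Gamma_{ik}=\int_0^\infty(w_{\xi_i},w_{\xi_k})\,dt .
\]
For $p=q=\infty$ the theorem gives the bang-bang property $|u^*|=M$ a.e.\ in $\omega\times(0,T^*)$.

(b) Take $D=(1,-1)$, $K=\operatorname{diag}(1,2)$, $A=-\lambda_1K$ and $B=(1,-1)^\top$. Then $V_1=\ker D$ and $R_1=\R B$, while $V_k=\{0\}$ and $R_k=\R^2$ for $k\ge2$. Every state can be synchronized. Yet the system is not null controllable, and $Dy$ satisfies no closed equation.

(c) Both rates in Theorem \ref{main2} occur in the setting of \cite{WY}. Take $\Omega=(0,\pi)$, $A=-4I$, $B=(1,0)^\top$, $D=(1,-1)$ and $Dy_0=e_1$. Put $g_{ik}=\int_\omega e_ie_k$. Then $M_0^2=6/g_{11}$, $v=-6e^{-3t}e_1/g_{11}$ and $D\zeta_0=-2g_{12}e_2/g_{11}$. Theorem \ref{main2} and Section \ref{hilbert} give
\[
T(M,y_0)\sim
\begin{cases}
\dfrac{4g_{12}^2}{g_{11}^2g_{22}}\,\dfrac1{M^2-M_0^2}&\text{if }g_{12}\ne0,\\[3mm]
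\dfrac16\log\dfrac1{M^2-M_0^2}&\text{if }g_{12}=0 .
\end{cases}
\]
Here $Dy_0$ has no neutral component. The control creates one unless $g_{12}=0$, as happens when $\omega$ is symmetric about $\pi/2$.
\end{Remark}

\section{Preliminaries}

\subsection{Transformation of the problem}

By $(H)$ there is a symmetric positive definite matrix $Y$ with $YK+K^\top Y=2I$. Differentiating $x^\top Yx$ along $x'=-L_kx$ gives
\begin{equation}\label{decay}
|e^{-tL_k}|\le Ce^{(C-c\lambda_k)t},\qquad t\ge0 .
\end{equation}
Hence (\ref{sys}) has a unique mild solution in $C([0,\infty);L^2(\Omega)^n)$.

The spaces $V_k$ and $R_k$ are invariant under $L_k$, and $x-\Pi_kx\in V_k$ for $x\in V_k+R_k$. Therefore
\begin{equation}\label{inter}
\Pi_kL_k=G_k\Pi_k\quad\text{on }V_k+R_k .
\end{equation}
So (\ref{decay}) also holds for $G_k$, and $e^{-tG}$ is a compact semigroup on $H$. Using (\ref{decay}) for large $k$ and the Jordan form for the other $k$, we find for each $b$ a number $b'>b$ with
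\begin{equation}\label{stable}
\Big\|e^{-tG}\Big(I-\sum_{a\le b}P_a\Big)\Big\|\le C(b)e^{-b't},\qquad t\ge0 .
\end{equation}

Let $z(\cdot;z_0,u)$ solve $z'+Gz=\cB u$ with $z(0)=z_0\in H$. We call $u\in U$ a \emph{null control for $z_0$ at $T$} if it vanishes after $T$ and $z(T;z_0,u)=0$.

\begin{Lemma}\label{reduce}
Let $T\ge0$. A control synchronizes $y_0$ at $T$ if and only if $y_0\in\cZ$ and it is a null control for $\Pi y_0$ at $T$.
\end{Lemma}
\begin{proof}
By the Cayley--Hamilton theorem, $De^{-tL_k}x=0$ for all $t\ge0$ exactly when $x\in V_k$. So a control vanishing after $T$ synchronizes $y_0$ at $T$ exactly when $y(T)\in\cV$. The Fourier coefficients of $y$ satisfy $y_k'+L_ky_k\in\Ran B$. Hence $y_k(t)-e^{-tL_k}y_k(0)\in R_k$, and $y(t)\in\cZ$ if and only if $y_0\in\cZ$. In that case (\ref{inter}) gives $\Pi y=z(\cdot;\Pi y_0,u)$, and $y(T)\in\cV$ means $\Pi y(T)=0$.
\end{proof}

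\subsection{Observability estimates}

We use the method of Lebeau and Robbiano in Miller's form \cite{Mi2}, following its application to systems in \cite{LZ,CL}. The additional point here is that the space $H_k$ varies with $k$. We quote the spectral inequality of \cite[Theorems 3 and 5]{AEWZ}, which we apply componentwise.

\begin{Lemma}\label{spectral}
Let $E_\Lambda$ be the orthogonal projection onto the modes with $\lambda_k\le\Lambda$. For every $O\subset\Omega$ of positive measure there is $C$ such that $\|E_\Lambda f\|\le e^{C\sqrt\Lambda}\|E_\Lambda f\|_{L^1(O)}$ for all $f\in L^2(\Omega)$ and $\Lambda\ge1$.
\end{Lemma}

\begin{Lemma}\label{alg}
There are $C,\nu>0$ such that, for all $k$ and all $\eta\in H_k$,
\[
|\eta|\le C\lambda_k^\nu\sum_{i=0}^{n-1}|B^\top G_k^{*i}\eta| .
\]
\end{Lemma}
\begin{proof}
By (\ref{inter}), $B^\top G_k^{*i}\eta=(L_k^iB)^\top\eta$. For real $\lambda$, define $V(\lambda)$, $R(\lambda)$ and $H(\lambda)$ as before from $L(\lambda)=\lambda K+A$. A vector of $H(\lambda)$ orthogonal to $R(\lambda)$ is orthogonal to $V(\lambda)+R(\lambda)$, and so is zero. Thus
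\[
g(\lambda)=\sup\Big\{|\eta|:\ \eta\in H(\lambda),\ \sum_{i<n}|(L(\lambda)^iB)^\top\eta|\le1\Big\}
\]
is finite for every $\lambda$. Its graph is defined by a first order formula in polynomial inequalities, so $g$ is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable is bounded by a power of $\lambda$ for large $\lambda$ \cite[Sections 2.2 and 2.6]{BCR}. Only finitely many $k$ remain.
\end{proof}

\begin{Proposition}\label{obs}
For $0<T\le1$ and $\eta\in H$,
\[
\|e^{-TG^*}\eta\|\le e^{C/T}\int_0^T\|\cB^*e^{-tG^*}\eta\|_{L^1(\omega)}\,dt .
\]
\end{Proposition}
\begin{proof}
Step 1. Low frequencies. Let $\Lambda\ge1$ and $\eta=\sum_{\lambda_k\le\Lambda}\eta_ke_k\in H$. Put $f_k(s)=B^\top e^{-sG_k^*/\Lambda}\eta_k$. Since $|G_k|/\Lambda\le|K|+|A|$, the function $f_k$ solves a monic scalar linear equation of order $n$, whose constant coefficients lie in a fixed compact set. Compactness of this set and of the unit sphere of Cauchy data gives
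\[
\sum_{i<n}|f_k^{(i)}(0)|\le C\int_0^1|f_k|\,ds .
\]
By Lemma \ref{alg}, $|\eta_k|\le C\Lambda^{\nu+n-1}\int_0^1|f_k|\,ds$. Minkowski's inequality and Lemma \ref{spectral} now yield
\begin{equation}\label{low}
\|\eta\|\le e^{C\sqrt\Lambda}\int_0^{1/\Lambda}\|\cB^*e^{-tG^*}\eta\|_{L^1(\omega)}\,dt .
\end{equation}

Step 2. Telescoping. Let $\eta\in H$, $\phi(t)=e^{-tG^*}\eta$, $0<\tau\le1/2$ and $\Lambda\ge2/\tau$. For $3\tau/2\le t\le2\tau$ we have $\|(I-E_\Lambda)\phi(t)\|\le Ce^{-c\Lambda\tau}\|\phi(\tau)\|$. Applying (\ref{low}) to $E_\Lambda\phi(3\tau/2)$, we obtain
\[
\|\phi(2\tau)\|\le e^{C_1\sqrt\Lambda}\Big(\int_\tau^{2\tau}\|\cB^*\phi\|_{L^1(\omega)}\,dt+e^{-c\Lambda\tau}\|\phi(\tau)\|\Big).
\]
Take $\Lambda=(\rho/\tau)^2$ with $\rho=\max(2,2C_1/c)$, and let $\kappa=C_1\rho$. Then
\[
e^{-\kappa/\tau}\|\phi(2\tau)\|-e^{-2\kappa/\tau}\|\phi(\tau)\|\le\int_\tau^{2\tau}\|\cB^*\phi\|_{L^1(\omega)}\,dt .
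\]
Summing over $\tau=2^{-i}T$, $i\ge1$, proves the estimate.
\end{proof}

For $\psi(t)=e^{-(T-t)G^*}\eta$ we have
\begin{equation}\label{dual0}
\langle z(T;z_0,u),\eta\rangle=\langle z_0,\psi(0)\rangle+\int_0^T(u,\cB^*\psi)\,dt .
\end{equation}
Extending the functional $\cB^*\psi\mapsto-\langle z_0,\psi(0)\rangle$ to $L^1(\omega\times(0,T))^m$ by the Hahn--Banach theorem gives the next result.

\begin{Corollary}\label{null}
For $0<T\le1$, every $z_0\in H$ has a null control at $T$ with $\|u\|_{L^\infty}\le e^{C/T}\|z_0\|$.
\end{Corollary}

\section{Minimal norm control problem}

In this section $y_0\in\cZ\setminus\cV$, so that $z_0=\Pi y_0\ne0$. Null controls are for $z_0$ unless we say otherwise. Define
\[
N(T)\triangleq\inf\{\|u\|_U:\ u\text{ is a null control at }T\},\qquad T>0 .
\]

\subsection{Characterization of minimal norm controls}

The duality argument below is of the kind used in \cite{WXZ,WY}. The controls vanishing after $T$ form the dual space of $L^{p'}(0,T;L^{q'}(\omega)^m)$ \cite{BP}. The equality cases of H\"older's inequality give the following fact, also for $T=\infty$.
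\begin{itemize}
\item[(F)] If $w\ne0$ a.e., then $F_T(w)$ is the only element $u$ of this dual space with $\|u\|_U\le1$ and $\int_0^T(u,w)\,dt=\|w\|_{*,T}$. Consequently $\|\cdot\|_{*,T}$ is G\^ateaux differentiable at $w$, with derivative $F_T(w)$.
\end{itemize}

\begin{Lemma}\label{adj}
Let $\psi\in\Psi_T$. If $\psi\ne0$, then $\cB^*\psi\ne0$ a.e.\ in $\omega\times(0,T)$. Every null control $u$ at $T$ satisfies
\begin{equation}\label{dual}
\langle z_0,\psi(0)\rangle+\int_0^T(u,\cB^*\psi)\,dt=0 .
\end{equation}
\end{Lemma}
\begin{proof}
For fixed $t<T$, the norm $\|(I-E_\Lambda)\psi(t)\|$ decays exponentially in $\Lambda$. Suppose that $B^\top\psi(t)$ vanishes on a set of positive measure. Applying Lemma \ref{spectral} on that set and letting $\Lambda\to\infty$ gives $B^\top\psi(t)=0$ in $\Omega$. If $\psi\ne0$, then by Lemma \ref{alg} some coefficient $B^\top\psi_k$ is a nonzero analytic function of $t$. So only isolated values of $t$ have this property, which proves the first claim.

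For the second claim, apply (\ref{dual0}) to $\psi(\cdot-\varepsilon)$ and let $\varepsilon\downarrow0$. Translations are continuous in $L^{p'}$, since $p'<\infty$.
\end{proof}

\begin{Theorem}\label{norm}
The functional $J_T$ has a minimizer. For any minimizer $\psi$, the function $w=\cB^*\psi$ is nonzero a.e., $N(T)=\|w\|_{*,T}$, and $N(T)F_T(w)$ is the only null control at $T$ of norm $N(T)$.
\end{Theorem}
\begin{proof}
Proposition \ref{obs} gives $\|\psi(t)\|\le C(t,T)\|\cB^*\psi\|_{*,T}$ on $\Psi_T$ for each $t<T$. A minimizing sequence is therefore bounded at each such $t$. By compactness of the semigroup and a diagonal argument, a subsequence converges in $H$ at every $t<T$. Fatou's lemma shows that its limit is a minimizer.

Since $z_0\ne0$, a suitable small solution with a single mode makes $J_T$ negative. So any minimizer is nonzero, and $w\ne0$ a.e.\ by Lemma \ref{adj}. By (F), the Euler equation says that $u=\|w\|_{*,T}F_T(w)$ satisfies (\ref{dual}) for all elements of $\Psi_T$. By (\ref{dual0}), $u$ is a null control. Taking the minimizer itself in (\ref{dual}), we see that every null control $\tilde u$ at $T$ satisfies
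\[
\int_0^T(\tilde u,w)\,dt=\int_0^T(u,w)\,dt=\|w\|_{*,T}^2 .
\]
Hence $\|\tilde u\|_U\ge\|w\|_{*,T}$, and by (F) equality forces $\tilde u=u$.
\end{proof}

\subsection{Continuity and monotonicity}

\begin{Proposition}\label{mono}
The function $N$ is continuous and strictly decreasing, and $N(T)\to\infty$ as $T\downarrow0$.
\end{Proposition}
\begin{proof}
A null control at $T_1$ is also one at any $T_2>T_1$. It is not the minimal one at $T_2$, which is nonzero a.e. Hence $N(T_2)<N(T_1)$.

Let $0<\tau,h\le1$ and $T-h\ge\tau$. Let $u$ be the minimal null control at $T$, with trajectory $z$. Add to $u(\cdot+h)$ the control of Corollary \ref{null} for $z_0-z(h)$ at $\tau$. The sum is a null control at $T-h$, so
\[
0\le N(T-h)-N(T)\le C(\tau)\big(\|z_0-e^{-hG}z_0\|+h^{1/p'}N(\tau)\big).
\]
Thus $N$ is uniformly continuous on $[\tau,\infty)$. The last claim follows from $\|e^{-TG}z_0\|\le CT^{1/p'}N(T)$, valid for $T\le1$.
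\end{proof}

\subsection{The minimal norm for large times}

\begin{Theorem}\label{long}
We have $N(T)>M_0$ for all $T>0$. Under (\ref{reg}), write $\delta_T=\delta(N(T))$. The following hold as $T\to\infty$.
\begin{itemize}
\item[(i)] If (\ref{reg}) holds and $\alpha>0$, then $T^{-1}\log\delta_T\to-\alpha$.
\item[(ii)] If (\ref{reg}) holds and $\alpha=0$, then $\delta_T\asymp T^{-j-1/p'}$. If moreover $p=q=2$, then $T^{j+1/2}\delta_T$ has a limit in $(0,\infty)$.
\item[(iii)] If $p=\infty$ and $M_0>0$, then $e^{-CT}\le N(T)-M_0\le e^{-cT}$.
\end{itemize}
In particular, $N(T)\to M_0$ in all cases.
\end{Theorem}

The proof occupies the rest of this subsection.

\subsubsection{The limit control}

By Lemma \ref{adj}, $\xi\mapsto\|w_\xi\|_{*,\infty}$ is a norm on $X_-$. So the maximum in (\ref{thr}) is attained. We claim that
\begin{equation}\label{moment}
P_-z_0+\int_0^\infty e^{tG}P_-\cB v\,dt=0 .
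\end{equation}
If $M_0=0$, then $P_-z_0=0$ and the claim is clear. If $M_0>0$, the function $\xi\mapsto M_0\|w_\xi\|_{*,\infty}+\langle z_0,\xi\rangle$ is nonnegative on $X_-$ and vanishes at $\bar\xi$. Its derivative there is zero, and by (F) this is (\ref{moment}).

Let $M_0>0$. Equivalence of norms on $X_-$ gives, for large $T$,
\begin{equation}\label{tail}
\int_T^\infty\|\bar w\|_{L^{q'}}^{p'}\,dt\ge c\|e^{TG^*}\bar\xi\|^{p'}\ge ce^{-p'\beta T}.
\end{equation}
Also, (\ref{dual}) with $\psi(t)=e^{tG^*}\bar\xi$ gives
\begin{equation}\label{above}
M_0\le N(T)\|\bar w\|_{*,T}<N(T).
\end{equation}
For $M_0=0$, the inequality $N(T)>M_0$ is contained in Theorem \ref{norm}.

\subsubsection{Lower bounds}

\begin{Lemma}\label{lower}
Assume (\ref{reg}). Let $0\le a<\gamma$, and let $\xi\in\Ran P_a^*$ satisfy $\langle\zeta_a,\xi\rangle=-1$. Suppose that $\|w_\xi\|_{*,T}\le\varrho(T)$ for large $T$, where $\varrho(T)\to\infty$. Then $\delta_T\ge c/\varrho(T)$ for large $T$.
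\end{Lemma}
\begin{proof}
If $M_0=0$, then $\langle z_0,\xi\rangle=-1$, and (\ref{dual}) gives $1\le N(T)\varrho(T)$.

Let $M_0>0$, so that $p<\infty$. Put $\hat\xi=M_0^{p-1}\bar\xi$, $\hat w=w_{\hat\xi}$ and $\Phi(f)=\|f\|_{L^{q'}}^{p'}/p'$. Then
\[
\langle z_0,\hat\xi\rangle=-M_0^p,\qquad\int_0^\infty\Phi(\hat w)\,dt=M_0^p/p' .
\]
For a.e.\ $t$, the function $\hat w(t)$ is nonzero a.e.\ in $\omega$, and $v(t)$ is the G\^ateaux derivative of $\Phi$ at $\hat w(t)$. For $\varepsilon>0$ set
\[
r_\varepsilon(t)=\Phi(\hat w+\varepsilon w_\xi)-\Phi(\hat w)-\varepsilon(v,w_\xi)\ge0 .
\]
By (\ref{dual}) and Young's inequality,
\[
-\langle z_0,\hat\xi+\varepsilon\xi\rangle\le\frac{N(T)^p}p+\int_0^T\Phi(\hat w+\varepsilon w_\xi)\,dt .
\]
It follows that
\begin{equation}\label{young}
\frac{\delta_T^p}p\ge-\varepsilon\Big(\langle z_0,\xi\rangle+\int_0^T(v,w_\xi)\,dt\Big)-\int_0^Tr_\varepsilon\,dt .
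\end{equation}
The expression in parentheses tends to $\langle\zeta_a,\xi\rangle=-1$.

The function $g=\|v\|_{L^q}\|w_\xi\|_{L^{q'}}$ is integrable on $(0,\infty)$, because $a<\gamma$. Since $\|v\|_{L^q}=\|\hat w\|_{L^{q'}}^{p'-1}$, the mean value inequality gives
\[
r_\varepsilon\le C_2\varepsilon g+C_2\varepsilon^{p'}\|w_\xi\|_{L^{q'}}^{p'} .
\]
Consequently
\[
\int_0^Tr_\varepsilon\,dt\le\int_0^\infty\min(r_\varepsilon,C_2\varepsilon g)\,dt+C_2\varepsilon^{p'}\varrho(T)^{p'} .
\]
The first term on the right does not depend on $T$. It is $o(\varepsilon)$ by dominated convergence, since $r_\varepsilon/\varepsilon\to0$ a.e. Choose $\varepsilon$ so that $C_2\varepsilon^{p'-1}\varrho(T)^{p'}=1/4$. Then $\varepsilon=c\varrho(T)^{-p}\to0$, and (\ref{young}) gives $\delta_T^p/p\ge\varepsilon/2$ for large $T$.
\end{proof}

We deduce the lower bounds in Theorem \ref{long}.

\emph{Case (i).} If $\alpha<\gamma$, apply Lemma \ref{lower} with $a=\alpha$ and $\varrho(T)=CT^ne^{\alpha T}$. If $\alpha=\gamma$, then $M_0>0$. Since $\|\bar w\|_{*,\infty}=1$, (\ref{tail}) and (\ref{above}) give
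\begin{equation}\label{gap}
N(T)-M_0\ge ce^{-p'\beta T}.
\end{equation}
As $p'\beta=p\gamma$, this implies $\delta_T\ge ce^{-\gamma T}$.

\emph{Case (ii).} Since $\zeta_0\notin\Ran\cN^{j+1}$, there is $\xi\in X_0$ with $(\cN^*)^{j+1}\xi=0$ and $\langle\zeta_0,\xi\rangle=-1$. Then $\|e^{tG^*}\xi\|\le C(1+t)^j$. Apply Lemma \ref{lower} with $\varrho(T)=CT^{j+1/p'}$.

\emph{Case (iii).} The proof of (\ref{gap}) also applies when $p'=1$.

\subsubsection{Upper bounds}

For $\xi\in X_0$, put $[\xi]_T=\sum_{i=0}^{n-1}T^{i+1}\|\cN^{*i}\xi\|$.

\begin{Lemma}\label{neutral}
For $T\ge8$ and $\xi\in X_0$,
\begin{equation}\label{equiv}
cT\sup_{0\le t\le T}\|e^{tG^*}\xi\|\le[\xi]_T\le C\int_{T/2}^{T-1}\|w_\xi\|_{L^1(\omega)}\,dt .
\end{equation}
Suppose that $\zeta\in\Ran P_0$ and $|\langle\zeta,\xi\rangle|\le\rho[\xi]_T$ for all $\xi\in X_0$. Then there is a control $h$, supported in time in $[T/2,T-1]$, such that
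\[
\|h\|_{L^\infty}\le C\rho,\qquad\zeta+\int_0^Te^{tG}P_0\cB h\,dt=0 .
\]
\end{Lemma}
\begin{proof}
The group $e^{t\cS^*}$ is bounded, so $\|e^{tG^*}\xi\|\asymp\|e^{t\cN^*}\xi\|$. This gives the first inequality. Equivalence of norms on polynomials of degree less than $n$ gives
\[
[\xi]_T\le CT\int_{1/2}^{3/4}\|e^{sT\cN^*}\xi\|\,ds\le C\int_{T/2}^{3T/4}\|e^{tG^*}\xi\|\,dt .
\]
By Proposition \ref{obs}, $\|e^{tG^*}\xi\|\le C\int_t^{t+1}\|w_\xi\|_{L^1(\omega)}\,ds$. The second inequality follows. The control $h$ is given by the Hahn--Banach theorem in $L^1$.
\end{proof}

\begin{Lemma}\label{correct}
Let $T\ge2$, and let $f\in U$ vanish after $T-1$. Put
\[
d_1=(P_-+P_0)z_0+\int_0^{T-1}e^{tG}(P_-+P_0)\cB f\,dt,\qquad d_2=P_+z(T-1;z_0,f).
\]
There are controls $f_1,f_2$, supported in time in $[0,1]$ and $[T-1,T]$ respectively, such that $\|f_i\|_{L^\infty}\le C\|d_i\|$ and $f+f_1+f_2$ is a null control at $T$.
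\end{Lemma}
\begin{proof}
We have $z(T-1;z_0-d_1,f)=d_2$. By Corollary \ref{null}, choose $f_1$ steering $d_1$ to zero during $[0,1]$, and $f_2$ steering $d_2$ to zero during $[T-1,T]$. The result follows by linearity.
\end{proof}

We deduce the upper bounds in Theorem \ref{long}.

\emph{Case (i).} Let $0<b<\alpha$ and $\bar z=z(\cdot;z_0,v)$. For $a\le b$ we have $\zeta_a=0$, by (\ref{moment}) and the definition of $\alpha$. Since $b<\gamma$,
\[
P_a\bar z(t)=-\int_0^\infty e^{sG}P_a\cB v(t+s)\,ds=O(e^{-bt}).
\]
The remaining part of $\bar z$ is $O(e^{-bt})$ by (\ref{stable}) and Duhamel's formula. Use $v$ until $T-1$, and then steer $\bar z(T-1)$ to zero by Corollary \ref{null}. This gives $\delta_T\le C(b)e^{-bT}$. As $b<\alpha$ is arbitrary, (i) is proved.

\emph{Case (ii).} Since $\zeta_0\in\Ran\cN^j$, Lemma \ref{neutral} applies to $\zeta_0$ with $\rho=CT^{-j-1}$. Take $f=\chi_{(0,T/2)}v+h$ in Lemma \ref{correct}. By (\ref{moment}),
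\[
d_1=-\int_{T/2}^\infty e^{tG}(P_-+P_0)\cB v\,dt+\int_{T/2}^{T-1}e^{tG}P_-\cB h\,dt=O(e^{-cT}).
\]
By (\ref{stable}), $d_2=O(T^{-j-1})$. The resulting null control has norm at most $M_0+Ce^{-cT}$ on $(0,T/2)$. On $(T/2,T)$ it is pointwise $O(T^{-j-1})$. Hence $\delta_T\le CT^{1/p-j-1}=CT^{-j-1/p'}$.

\emph{Case (iii).} Let $0<\theta<1/2$. The constants below do not depend on $\theta$. Put
\[
\zeta=P_0z_0+\int_0^{\theta T}e^{tG}P_0\cB v\,dt .
\]
By (\ref{equiv}), Lemma \ref{neutral} applies to $\zeta$ with $\rho=C(\theta+T^{-1})$. Take $f=\chi_{(0,\theta T)}v+h$ in Lemma \ref{correct}. Then $P_0d_1=0$, and (\ref{moment}) gives $\|d_1\|\le Ce^{-c\theta T}$. By (\ref{stable}), $\|d_2\|\le C(\theta+T^{-1})$. Considering $(0,T/2)$ and $(T/2,T)$ separately, we obtain
\[
N(T)\le\max\{M_0+Ce^{-c\theta T},\ C(\theta+T^{-1})\}.
\]
Fixing $\theta$ with $C\theta<M_0$ proves (iii).

\subsubsection{The limit when $p=q=2$}\label{hilbert}

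Let $p=q=2$ and $\alpha=0$. Define
\[
\mu(T)=\max\{\langle\zeta_0,\xi\rangle:\ \xi\in X_0,\ \|w_\xi\|_{*,T}\le1\}.
\]

Step 1. We show that $T^{j+1/2}\mu(T)$ has a limit in $(0,\infty)$.

A real Jordan basis gives $\Ran P_0=W_0\oplus\dots\oplus W_{n-1}$, where $W_i=\cN^iW_0$ is invariant under $\cS$. Let $Q_i$ be the corresponding projections, extended by zero on $\ker P_0$. Put $\Theta_T=\sum_iT^{-i}Q_i$. Then $\Theta_T$ commutes with $\cS$, $T\Theta_T\cN=\cN\Theta_T$, and $\Theta_T^*$ is a bijection of $X_0$. For $\eta\in X_0$,
\[
\mathfrak q_T(\eta)\triangleq T^{-1}\|w_{\Theta_T^*\eta}\|_{*,T}^2=\int_0^1\|\cB^*\Theta_T^*e^{sT\cS^*}e^{s\cN^*}\eta\|_{L^2(\omega)}^2\,ds .
\]
Here $\Theta_T\to Q_0$, and $e^{t\cS^*}$ is a trigonometric polynomial in $t$. By the Riemann--Lebesgue lemma, $\mathfrak q_T$ converges to a quadratic form $\mathfrak q$. By (\ref{equiv}) and the Cauchy--Schwarz inequality,
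\[
\mathfrak q_T(\eta)^{1/2}\ge cT^{-1}[\Theta_T^*\eta]_T=c\sum_i\|\Theta_T^*\cN^{*i}\eta\|\longrightarrow c\sum_i\|Q_0^*\cN^{*i}\eta\| .
\]
The last sum vanishes only if $\eta$ is orthogonal to every $W_i$, that is, only if $\eta=0$. So $\mathfrak q$ is positive definite. Since $T^j\Theta_T\zeta_0\to Q_j\zeta_0\ne0$, we conclude that
\[
T^{j+1/2}\mu(T)\to\max\{\langle Q_j\zeta_0,\eta\rangle:\ \eta\in X_0,\ \mathfrak q(\eta)\le1\}\in(0,\infty).
\]

Step 2. We show that $\delta_T\sim\mu(T)$.

If $M_0>0$, then $v=M_0\bar w$. So in all cases (\ref{dual}) gives $\int_0^\infty(u,v)\,dt=M_0^2$ for every null control $u$. Therefore
\begin{equation}\label{pyth}
\|u\|_U^2-M_0^2=\|u-v\|_U^2 .
\end{equation}
Let $u$ be the minimal null control at $T$, and let $\xi$ attain $\mu(T)$. Then $\|\xi\|\le C$ by (\ref{equiv}). From (\ref{dual}) and (\ref{pyth}),
\[
\mu(T)=\int_0^T(v-u,w_\xi)\,dt+\int_T^\infty(v,w_\xi)\,dt\le\delta_T+Ce^{-cT}.
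\]

Conversely, let $h$ be the control of least norm with $\zeta_0+\int_0^{T-1}e^{tG}P_0\cB h\,dt=0$. By orthogonal projection, $h=\chi_{(0,T-1)}w_\xi$ for some $\xi\in X_0$, and $\|h\|_U=\mu(T-1)$. By (\ref{equiv}),
\[
\sup_t\|h(t)\|_{L^2(\omega)}\le CT^{-1/2}\mu(T-1)=O(T^{-j-1}).
\]
Take $f=\chi_{(0,T-1)}v+h$ in Lemma \ref{correct}. By (\ref{moment}) and (\ref{stable}), both $d_1$ and $d_2$ are $O(T^{-j-1})$. So (\ref{pyth}) gives $\delta_T\le\mu(T-1)+O(T^{-j-1})$. Together with Step 1, this completes the proof of Theorem \ref{long}.\qed

\subsection{The minimal norm for small times}

For the scalar heat equation, lower bounds of order $e^{c/T}$ for the worst-case cost are classical; see \cite{Mi1}. Part (ii) below rests on the same Gaussian decay, which we obtain by the weighted energy method of Gaffney and Davies.

\begin{Proposition}\label{short}
The following hold for small $T$.
\begin{itemize}
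\item[(i)] $N(T)\le e^{C/T}$.
\item[(ii)] Under the assumption of Theorem \ref{main3}(ii), $N(T)\ge e^{c/T}$.
\item[(iii)] Under the assumptions of Theorem \ref{main3}(iii), $N(T)\le T^{-C}$.
\end{itemize}
\end{Proposition}
\begin{proof}
(i) This follows from Corollary \ref{null}.

(ii) Let $\Pi'$ be the orthogonal projection of $\R^n$ onto $V^\perp$. Choose $r>0$ such that $\Pi'y_0\not\equiv0$ on $O=\{x\in\Omega:\operatorname{dist}(x,\omega)>r\}$. Let $e^{-tL}$ be the semigroup of (\ref{sys}), and let $\varphi(t)=e^{-tL}f$, where $f$ vanishes outside $\omega$. Put $\rho=\min(\operatorname{dist}(\cdot,\omega),r)$ and
\[
\mathcal E(t)=\int_\Omega e^{2\sigma\rho}\varphi^\top Y\varphi\,dx,\qquad\sigma>0 .
\]
Since $x^\top YKx=|x|^2$ and $|\nabla\rho|\le1$, integration by parts gives
\[
\mathcal E'\le\int_\Omega e^{2\sigma\rho}\big(-2|\nabla\varphi|^2+C\sigma|\varphi||\nabla\varphi|+C|\varphi|^2\big)\,dx\le C_3(1+\sigma^2)\mathcal E .
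\]
For a given $t\le1$, take $\sigma=r/(C_3t)$ in Gronwall's inequality. This yields $\|e^{-tL}f\|_{L^2(O)}\le Ce^{-c/t}\|f\|$.

A control synchronizing $y_0$ at $T$ gives $\Pi'y(T)=0$. By Duhamel's formula,
\[
\|\Pi'e^{-TL}y_0\|_{L^2(O)}\le Ce^{-c/T}N(T).
\]
The left side has a positive limit as $T\downarrow0$, which proves (ii).

(iii) Now $V_k$ and $H_k$ do not depend on $k$. Thus $G=-\Delta+\tilde A$ for a fixed endomorphism $\tilde A$ of $H_1$, and $z_0=0$ a.e.\ outside $\omega$. Let $\psi(t)=e^{-(T-t)G^*}\eta$ and $w=B^\top\psi$, normalized by $\|w\|_{L^1(\omega\times(0,T))}=1$. As in Corollary \ref{null}, it suffices to prove that $|\psi(x_0,0)|\le T^{-C}$ for all $x_0\in\omega$.

We have $(\partial_t+\Delta)^iw=B^\top\tilde A^{*i}\psi$. By Lemma \ref{alg}, these vectors, for $i<n$, determine $\psi$ pointwise. So it suffices to bound by $T^{-C}$ the derivatives of order at most $2n$ of $g(x,s)=w(x,Ts)$ at $(x_0,0)$.

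Proposition \ref{obs} gives $\|\psi(T/2)\|\le e^{C/T}$. For complex $s$ with $|s|<1/4$ we have $|\psi_k(Ts)|\le Ce^{-\lambda_kT/4}|\psi_k(T/2)|$. Hence
\[
\sum_k\cosh(\sqrt{\lambda_k}\,\sigma)\,B^\top\psi_k(Ts)\,e_k(x)
\]
is holomorphic in $s$ and harmonic in $(x,\sigma)\in\Omega\times(-1,1)$, with $L^2$ norm at most $e^{C/T}$. By the interior estimates for harmonic functions, $g$ extends holomorphically, with bound $e^{C/T}$, to a polydisc of fixed radius $r<1/4$ about $(x_0,0)$. Let $\pi$ be its Taylor polynomial of degree $\kappa=\lceil C'/T\rceil$. If $C'$ is large, then $\|g-\pi\|_{C^{2n}}\le1$ on the polydisc of radius $r/2$.

The set $\omega$ contains a convex cone $\mathcal C$ with vertex $x_0$, of fixed shape and of diameter less than $r/2$. On the convex body $\overline{\mathcal C}\times[0,r/2]$, Markov's inequality \cite{Wi} states that $\|\nabla\pi\|_{L^\infty}\le C\kappa^2\|\pi\|_{L^\infty}$ for all polynomials of degree at most $\kappa$. Applied near a point where $|\pi|$ is largest, it also gives $\|\pi\|_{L^\infty}\le C\kappa^{2(d+1)}\|\pi\|_{L^1}$. On this body $\|\pi\|_{L^1}\le T^{-1}+C$. Iterating Markov's inequality gives the required bounds on the derivatives.
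\end{proof}

\section{Proof of main results}

\subsection{Equivalence of the minimal time and minimal norm problems}

The following equivalence is of the type established in \cite{WZ,WY}.

\begin{Proposition}\label{eq}
Let $y_0\in\cZ\setminus\cV$. If $M\le M_0$, there is no admissible control. If $M>M_0$, then $T(M,y_0)=N^{-1}(M)$, and the only optimal control is the minimal null control at that time.
\end{Proposition}
\begin{proof}
By Proposition \ref{mono} and Theorem \ref{long}, $N$ is a decreasing homeomorphism of $(0,\infty)$ onto $(M_0,\infty)$. By Lemma \ref{reduce} and Theorem \ref{norm}, some control of norm at most $M$ synchronizes $y_0$ at $T$ exactly when $T>0$ and $N(T)\le M$. This gives the first claim and the formula for the optimal time. At that time $N(T)=M$, so Theorem \ref{norm} identifies the optimal control.
\end{proof}

\subsection{End of the proof}

Part (i) of Theorem \ref{main1} follows from Lemma \ref{reduce}. Parts (ii) and (iii) follow from Proposition \ref{eq} and Theorem \ref{norm}. Corollary \ref{cor} follows from Lemma \ref{reduce} and Corollary \ref{null}.

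Finally, $N(T(M,y_0))=M$. The optimal time tends to $\infty$ as $M\downarrow M_0$, and to $0$ as $M\to\infty$. Substituting $T=T(M,y_0)$ in Theorem \ref{long} and in Proposition \ref{short} gives Theorems \ref{main2} and \ref{main3} respectively.\qed

\end{document}
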